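\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\sdim}{\mathsf{SLdim}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\tih}{\widetilde{h}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
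\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Budgeted Strategic Littlestone Dimension:\\ Instance-Optimal Bounds on Agnostic Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online classification of agents who move along the edges of a known graph to obtain a positive label, and who are seen only after they move. Ahmadi, Yang and Zhang (2024) proved that the optimal deterministic mistake bound equals the strategic Littlestone dimension $d$, provided that some hypothesis never errs. We extend this characterization to sequences on which the best hypothesis errs $k$ times, and we determine how the optimum grows with $k$. Whenever $d$ is finite and the class is finite or the in-degrees are bounded, the optimum is $\rho k+o(k)$, where $\rho$ is given by a one-round game on a single neighborhood. Over instances of out-degree $\Delta$, its largest value is $\Theta((k+d)\min\{k,d,\Delta\})$. The factor $\Delta$ must multiply $d$ even on graphs of in-degree one, which settles a question of the same authors. Finally, we characterize learnability for randomized learners. On every instance their optimal regret over $T$ rounds is $\widetilde\Theta(\min\{\sqrt{LT},T\})$, where $L\le d$ is the Littlestone dimension of the effective classifiers. The degrees play no role, and $L$ can be finite when $d$ is not.
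\end{abstract}

\section{Introduction}

People who are evaluated by a classifier often change their features to obtain a better outcome. Strategic classification \citep{hardt} asks how to learn accurately despite this. The online version has a particular difficulty: the learner sees each agent's response to the classifier in use, and cannot tell how the agent would have responded to another one.

A standard model describes the available changes by a directed graph $G$ on the feature space. In each round the learner announces a classifier, and an agent moves to a positively labeled out-neighbor if there is one. The learner sees the agent's final position and true label. It is compared with the best hypothesis in a class $\cH$, whose number of mistakes we call $\OPT$.

\citet{ayz} solved this problem exactly for deterministic learners when $\OPT=0$. The optimal number of mistakes is the \emph{strategic Littlestone dimension} $d=\sdim(\cH,G)$. For general $\OPT$ they proved the upper bound
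\begin{equation}\label{eq:old}
O\big(\Delta^+\cdot\OPT+\Delta^+\cdot d\cdot(\log T+\log\Delta^-)\big),
\end{equation}
where $T$ is the horizon and $\Delta^+,\Delta^-$ are the maximum out-degree and in-degree. The known lower bounds are $d$ on every instance and $\Omega(\Delta^+\cdot\OPT)$ on some instances. They left two problems open: to close this gap, and to find characterizations for randomized learners. We solve the first. We solve the second for the regret, up to a factor $\sqrt{\log T}$.

\subsection{Our Results and Techniques}

\paragraph{An instance-optimal bound at every noise level.}
Let $\cM_k$ be the optimal deterministic mistake bound on sequences with $\OPT\le k$. Our main theorem (Theorem~\ref{thm:main}) identifies $\cM_k$ with a budgeted version of the strategic Littlestone dimension. The case $k=0$ is the theorem of \citet{ayz}. The identity is a direct adaptation of known arguments, and the substance lies in evaluating the dimension.

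For this we define the \emph{fractional degree} $\rho\le\min\{\Delta^++2,\,d+1\}$ of an instance. We prove that for every $\eps\in(0,1]$,
\[
\rho(k+1)-1\ \le\ \cM_k\ \le\ (1+\eps)\rho k+O\Big(\frac{\rho\,(1+d\log(\Delta^-+2))}{\eps}\log\frac{2\rho}{\eps}\Big).
\]
So the coefficient $O(\Delta^+)$ of $\OPT$ in \eqref{eq:old} is replaced by the optimal one for the given instance, including its constant. The bound involves neither the horizon nor the out-degree. The main obstacle is that $\rho$ describes mixtures of actual hypotheses, while the experts in the usual agnostic-to-realizable reduction are not such mixtures. We overcome it with a multiplicative-weights guarantee for mixtures over an infinite class.

\paragraph{Tight bounds in terms of the dimension and the degree.}
We also prove $\cM_k\le3(\Delta^++2)(k+d)$, which removes both logarithms from \eqref{eq:old}. It is natural to expect the additive bound $\widetilde O(\Delta^+k+d)$, since the dimension already reflects the graph. This is false. For all values of the three parameters, the worst case is $\Theta((k+d)\min\{k,d,\Delta^+\})$ (Theorem~\ref{thm:tight}). The additive bound fails even at in-degree one (Theorem~\ref{thm:indeg}). In our hard instances, the learner uses its mistakes to spell out a codeword. This is fast on realizable sequences, but one noisy round can waste the whole effort.

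\paragraph{A characterization for randomized learners.}
Let $L\le d$ be the classical Littlestone dimension of the labelings that $\cH$ induces on the agents' original features. We show that the optimal expected regret of every instance lies between $\Omega(\sqrt{LT})$ and $O(\sqrt{LT\log(eT/L)})$ for $T\ge L$ (Theorem~\ref{thm:rand}). Sublinear regret is therefore possible exactly when $L$ is finite. We also give an instance of out-degree two with $d=\infty$ on which a randomized learner makes at most two expected mistakes in the realizable setting.

\subsection{Further Related Work}

\citet{aby} began the study of online learning with manipulation graphs. We use their biased vote and their lower bound on stars. \citet{cmms} treat infinite classes, and observe that $L$ governs the easier problem in which original features are revealed in advance. The closest work on randomized learners is by \citet{hms}. They prove regret $O(\sqrt{T\log|\cH|})$ for finite classes, and $O(\sqrt{T\,\ldim(\cH)\log\Delta})$ realizable mistakes on graphs of degree $\Delta$. These bounds are not instance-wise.

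Without manipulation, \citet{fhmm} characterize $\cM_k$ by trees with error budgets and show that it is $2k+O(\sqrt{kd}+d)$. Our budgeted trees combine their definition with that of \citet{ayz}. Splitting an algorithm into weighted copies goes back at least to \citet{auerlong}. The fractional degree resembles the approximate fingerprints of \citet{angluin}.

Learning with mixtures of hypotheses is studied by \citet{hlm} and \citet{chase}; the latter prove the optimal realizable bound $O(\ldim\cdot\log T)$. Our Lemma~\ref{lem:bet} is a counterpart for logarithmic payoffs. Its proof follows the relaxation method of \citet{rss} and uses the optimality condition for log-optimal portfolios \citep{cover}. Our randomized learner draws on importance weighting for one-sided feedback \citep{apple,hms} and on implicit exploration \citep{neu}.

\section{Model and Preliminaries}\label{sec:prelim}

\subsection{Strategic classification}

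We use the model of \citet{ayz}. An \emph{instance} is a nonempty class $\cH\subseteq\{\pm1\}^\cX$ together with a directed graph $G$ on $\cX$. Both are known to the learner and may be infinite. We write $N^+[x]$ and $N^-[x]$ for the out- and in-neighborhoods of $x$, including $x$ itself.

\paragraph{Manipulation rule.}
Facing a classifier $h$, an agent at $x$ moves to some $v\in N^+[x]$ with $h(v)=+1$, and the adversary chooses which. If there is no such $v$, the agent stays at $x$. The \emph{effective classifier} has $\tih(x)=+1$ in the first case and $\tih(x)=-1$ in the second. We say that $h$ \emph{accepts} or \emph{rejects} $x$ accordingly.

\paragraph{Online learning.}
In round $t$ the learner deploys some $h_t\in\{\pm1\}^\cX$. An agent $(x_t,y_t)$ responds by moving to $v_t$, and the learner receives the \emph{observation} $(v_t,y_t)$. The round is a mistake if $h_t(v_t)\ne y_t$. Let $\OPT=\min_{h\in\cH}\sum_t\ind{\tih(x_t)\ne y_t}$. The \emph{regret} is the number of mistakes minus $\OPT$. We write $\cM_k=\cM_k(\cH,G)$ for the least number of mistakes that a deterministic learner can guarantee on all finite sequences with $\OPT\le k$.

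\paragraph{Observations.}
The observation $(v,-1)$ \emph{refutes} a classifier if the classifier is positive at $v$, and $(v,+1)$ refutes it if it rejects $v$. For every $x$, every classifier is refuted by some member of
\[
\cO(x)=\{(x,+1)\}\cup\{(v,-1): v\in N^+[x]\}.
\]
A hypothesis \emph{violates} $(v,+1)$ if it rejects $v$, and violates $(v,-1)$ if it accepts every $x\in N^-[v]$. Let $\viol_h(o)\in\{0,1\}$ indicate that $h$ violates $o$. A hypothesis violates every observation that refutes it. Two further facts follow from the definitions.
\begin{enumerate}
\item[(F1)] In a mistake round the observation refutes $h_t$, and every hypothesis that violates it errs on that round's agent.
\item[(F2)] Let $o=(v,y)$ refute $h_t$, and let $h\in\cH$. Then some agent causes a mistake observed as $o$, and $h$ errs on this agent only if $h$ violates $o$.
\end{enumerate}
For (F2), use an agent $(x,-1)$ with $x\in N^-[v]$ rejected by $h$ if $y=-1$ and such an $x$ exists. Otherwise use the agent $(v,y)$.

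\subsection{Classical Littlestone Dimension}

Let $\cF$ be a class of binary functions on a set $U$. Its \emph{Littlestone dimension} $\ldim(\cF)$ is the supremum of the depths of complete binary decision trees, querying points of $U$, in which every leaf is reached by a member of $\cF$. It equals the optimal deterministic realizable mistake bound without manipulation \citep{littlestone}. Throughout,
\[
L=\ldim(\{\tih:h\in\cH\}).
\]
Put $\ldim(\emptyset)=-1$ and $\binom{n}{\le\ell}=\sum_{i=0}^{\ell}\binom ni$. If a nonempty class $V$ of finite dimension is split into $V_0,V_1$ by the value at one point, one of the parts has smaller dimension. Pascal's rule then gives
\begin{equation}\label{eq:pascal}
\binom{n}{\le\ldim(V_0)}+\binom{n}{\le\ldim(V_1)}\le\binom{n+1}{\le\ldim(V)}.
\end{equation}
By induction, $n$ adaptive evaluations of a member of $V$ have at most $\binom{n}{\le\ldim(V)}$ outcomes.

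We need one further tool. A \emph{mixture} is a finite convex combination of members of $\cF\subseteq\{0,1\}^U$. A \emph{bet} is a function $b(p)=\alpha_0(1-p(u))+\alpha_1p(u)$ on $[0,1]^U$, where $u\in U$ and $\alpha_0,\alpha_1>0$. It is \emph{$B$-bounded} if $\alpha_0,\alpha_1\in[1/B,B]$.

\begin{lemma}[Betting on a Littlestone class]\label{lem:bet}
Let $\cF\subseteq\{0,1\}^U$ be nonempty, let $\ell,T$ be integers with $\max\{1,\ldim(\cF)\}\le\ell\le T$, and let $B\ge1$. Put $\Lambda=4\ell\ln(eBT/\ell)$.
\begin{enumerate}[(i)]
\item There is a deterministic rule that chooses a mixture $p_t$ from $b_1,\dots,b_{t-1}$ such that, for all $B$-bounded bets $b_1,\dots,b_T$,
\[
\sup_{f\in\cF}\sum_t\ln b_t(f)\le\sum_t\ln b_t(p_t)+\Lambda.
\]
\item Let $b_1,\dots,b_T$ be an adapted sequence of random $B$-bounded bets on a finite probability space, with $\E_{t-1}b_t(f)\le1$ for all $t$ and all $f\in\cF$. Then $\E\sup_{f\in\cF}\sum_t\ln b_t(f)\le\Lambda$.
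\end{enumerate}
\end{lemma}

For finite $\cF$, both statements are standard with $\Lambda=\ln|\cF|$. We prove the lemma in Appendix~\ref{app:bet}.

\section{The Budgeted Strategic Littlestone Dimension}\label{sec:main}

We keep the trees of \citet{ayz} and allow each path a budget of violations.

\begin{definition}[Budgeted strategic Littlestone dimension]
A \emph{strategic tree} has all its leaves at the same depth. Each internal node is labeled by some $x\in\cX$ and has one outgoing edge for each observation in $\cO(x)$. The tree is \emph{$k$-shattered} if, for every root-to-leaf path, some $h\in\cH$ violates at most $k$ edges of the path. Let $\sdim_k(\cH,G)$ be the supremum of the depths of $k$-shattered trees.
\end{definition}

Thus $\sdim_0=\sdim$. The next quantity involves no trees. It measures how thinly the adversary can spread the violations at a single point.

\begin{definition}[Fractional degree]
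The \emph{fractional degree} $\rho=\rho(\cH,G)\in[1,\infty]$ is defined by
\[
\frac1\rho=\inf_{x\in\cX}\ \inf_{p}\ \sup_{o\in\cO(x)}\ \Pr_{h\sim p}[h\text{ violates }o],
\]
where $p$ ranges over the finitely supported distributions on $\cH$.
\end{definition}

For a finite instance, $\rho$ is computed by one linear program per vertex. Every hypothesis violates a member of $\cO(x)$, so $\rho\le\Delta^++2$. If $G$ has no edges and $|\cH|\ge2$, then $\rho=2$.

\begin{theorem}[Optimal mistake bound at every noise level]\label{thm:main}
For every instance and every integer $k\ge0$,
\[
\cM_k(\cH,G)=\sdim_k(\cH,G).
\]
This is infinite if $d=\sdim(\cH,G)$ is infinite. Otherwise the following hold.
\begin{enumerate}[(a)]
\item $\rho(k+1)\le\cM_k+1\le(d+1)(k+1)$.
\item $\cM_k\le3(\Delta^++2)(k+d)$ if $\Delta^+<\infty$.
\item Suppose that $\cH$ is finite or $\Delta^-<\infty$, and let $\ell=1+\min\{\log_2|\cH|,\ L\log_2(\Delta^-+2)\}$. For every $\eps\in(0,1]$,
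\[
\cM_k\le(1+\eps)\rho k+O\Big(\frac{\rho\ell}{\eps}\log\frac{2\rho}{\eps}\Big),
\]
with an absolute implied constant. In particular, $\lim_{k\to\infty}\cM_k/k=\rho$.
\end{enumerate}
\end{theorem}

Part (a) gives $\rho\le d+1$. Also $L\le d$, because a strategic learner yields a classical learner for the effective classifiers with the same mistakes: given $x_t$, predict $\tih_t(x_t)$ and simulate the agent's response.

\emph{Proof sketch of Theorem~\ref{thm:main}.}
For the identity, the learner tracks the remaining budget of each hypothesis. Given $\kappa:\cH\to\mathbb Z$, call a tree \emph{$\kappa$-shattered} if each path has some $h$ that violates at most $\kappa(h)$ of its edges. Let $\dim(\kappa)$ be the supremum of the depths of such trees, or $-1$ if there are none. Define the updated budget $\kappa^o$ and the classifier $h_\kappa$ by
\[
\kappa^o(h)=\kappa(h)-\viol_h(o),\qquad h_\kappa(v)=+1\iff\dim(\kappa^{(v,-1)})<\dim(\kappa).
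\]
As in the Strategic Standard Optimal Algorithm of \citet{ayz}, every observation that refutes $h_\kappa$ lowers the dimension.

Part (a) follows by repeating one point and by restarting the learner. Part (b) is achieved by Algorithm~\ref{alg:vote}, which branches on whether to trust an observation and never guesses an agent's origin. For (c), we apply Lemma~\ref{lem:bet} to the functions $\viol_h$. At each node of a shattered tree we take an edge violated by about a $1/\rho$ fraction of the current mixture, or more. Every hypothesis must then violate nearly a $1/\rho$ fraction of the path. Appendix~\ref{app:main} gives the full proof. \qed

\begin{algorithm}[ht]
\caption{Splitting Vote}\label{alg:vote}
Start with one copy, having budget $\kappa\equiv0$ and weight $1$\;
\For{$t=1,2,\dots$}{
Let $W$ be the total weight of the copies\;
Set $h_t(v)=+1$ iff the copies with $h_\kappa(v)=+1$ weigh at least $W/(\Delta^++2)$\;
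\If{a mistake occurs, with observation $o$}{
Replace each copy $(\kappa,w)$ whose $h_\kappa$ is refuted by $o$ with $(\kappa,w/4)$ and $(\kappa^o,w/4)$\;
Discard the copies of dimension $-1$\;}}
\end{algorithm}

\begin{remark}[Unknown noise level]\label{rem:restart}
Algorithm~\ref{alg:vote} needs neither $k$ nor $T$. The ratio $\rho$ can be approached without them as well. Fix $j$, run the optimal learner for budget $j$, and restart it after every $\cM_j+1$ mistakes. Each hypothesis errs at least $j+1$ times in each completed run. So the total number of mistakes is at most
\[
\frac{\cM_j+1}{j+1}\cdot\OPT+\cM_j .
\]
Under the assumptions of (c), $\rho$ is therefore the infimum of all $c$ for which a deterministic learner can guarantee $c\cdot\OPT+O_{\cH,G,c}(1)$ mistakes.
\end{remark}

\section{Noise Multiplies the Dimension}\label{sec:lower}

The upper bound in Theorem~\ref{thm:main}(a) charges a full run of the realizable learner for each noisy round. In the worst case this is unavoidable, up to a constant, for the first $\Delta^+$ noisy rounds.

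\begin{theorem}[Tight worst-case bound]\label{thm:tight}
For all integers $d,k,\Delta\ge1$, there is an instance with $\sdim(\cH,G)\le d$ and $\Delta^+\le\Delta$ such that
\[
\cM_k\ge\tfrac1{12}(k+d)\min\{k,d,\Delta\}.
\]
Every instance with these parameters has $\cM_k\le9(k+d)\min\{k,d,\Delta\}$.
\end{theorem}

\emph{Proof sketch of Theorem~\ref{thm:tight}.}
Let $K=\min\{k,d,\Delta\}$. Hypotheses are indexed by words $z$ of length $\Theta(Kd)$ over $K$ symbols. Each false positive reveals a prefix of $z$ whose last symbol was chosen by the learner. We assign a codeword to each position $s$, so that no word agrees in more than about $d$ places with $K$ different codewords. If $z$ agrees that often with codeword $s$, we make its hypothesis violate the false positive at position $s$.

A noisy adversary can afford these few violations, so it forces a mistake at every position. On a realizable sequence, the learner notes the position $s$ of its first mistake and then plays codeword $s$. More than $d$ further mistakes would contradict the first. Appendix~\ref{app:tight} gives the full proof. \qed

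For $d>6k$ and $K\ge2$, these instances have $\rho\le2$. Hence $\ell$ cannot be replaced by $d$ in Theorem~\ref{thm:main}(c). Their in-degree is very large, however, so they do not exclude an additive bound with a factor $\log\Delta^-$. A second construction, proved in Appendix~\ref{app:indeg}, excludes this too.

\begin{theorem}[In-degree one]\label{thm:indeg}
For all integers $\theta\ge K\ge2$, there is a finite instance with $\Delta^-=1$, $\Delta^+=K+1$ and
\[
\sdim(\cH,G)\le49K\theta,\qquad \sdim_{4K}(\cH,G)\ge K^2\theta .
\]
\end{theorem}

\begin{remark}[Comparison with previous results]
Take $\theta=K$. Every deterministic learner can be forced to err in all of $T=K^3$ rounds, although $\Delta^+\cdot\OPT+\sdim(\cH,G)=O(K^2)$. So no bound of the form $(\Delta^+\cdot\OPT+\sdim)\cdot\mathrm{polylog}(T,\Delta^+,\Delta^-)$ holds. The extra factor $\Delta^+$ discussed by \citet[Section~6]{ayz} is inherent to the problem.
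\end{remark}

\section{Randomized Learners}\label{sec:rand}

We now let the learner draw $h_t$ at random, as in the randomized algorithms model of \citet{aby}. The adversary knows the past and the distribution of $h_t$ when it chooses the agent. The agent then responds to the realized classifier. Let $\cR_T(\cH,G)$ be the minimax expected regret over $T$ rounds.

\begin{theorem}[Instance-wise regret of randomized learners]\label{thm:rand}
For every instance with $1\le L\le T$,
\[
\Omega(\sqrt{LT})\le\cR_T(\cH,G)\le20\sqrt{LT\ln(3eT/L)}.
\]
If $L\ge T$, every learner makes at least $T/2$ expected mistakes on some realizable sequence.
\end{theorem}

\emph{Proof sketch of Theorem~\ref{thm:rand}.}
A rejected agent does not move, so rejection reveals the original features. The hypotheses that reject $x_t$ carry at most as much weight as the probability of seeing $x_t$. This keeps the variance of importance weighting bounded. Algorithm~\ref{alg:rand} turns each rejection into a bet. Lemma~\ref{lem:bet}(i) compares the learner with the best hypothesis on these bets. Part (ii) compares the bets with the true losses, uniformly over $\cH$. Neither step enumerates the possible origins of an unseen agent, so no degree appears. Appendix~\ref{app:rand} gives the full proof. \qed

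\begin{algorithm}[ht]
\caption{Betting on Rejections}\label{alg:rand}
\KwIn{Horizon $T$ and rate $\eta\in(0,1/4]$.}
Let $\cF=\{f_h:h\in\cH\}$, where $f_h(x)=\ind{h\text{ rejects }x}$\;
\For{$t=1,\dots,T$}{
Obtain $p_t$ from the rule of Lemma~\ref{lem:bet}(i), with $B=3$ and $\ell=L$\;
With probability $4\eta$ deploy the all-negative classifier; otherwise draw $f_h$ according to the weights of $p_t$ and deploy $h$\;
\eIf{the agent is rejected, so that $x_t=v_t$}{
$q_t\gets4\eta+(1-4\eta)p_t(x_t)$ and $c_t\gets e^{\eta y_t}-1$\;
Give the rule the bet $b_t(f)=1-\frac{c_t}{q_t+c_t}f(x_t)$\;}{
Give the rule the bet $b_t\equiv1$\;}}
\end{algorithm}

\begin{remark}[Comparison with previous results]
Since $L\le\log_2|\cH|$, our bound is never worse than the $O(\sqrt{T\log|\cH|})$ of \citet{hms} by more than a factor $O(\sqrt{\log T})$. It is within that factor of optimal on every instance, including those with infinite classes and infinite degrees.
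\end{remark}

\citet[Appendix~E]{ayz} found an exponential gap between deterministic and randomized mistake bounds, using graphs of growing degree. The gap can be infinite at constant out-degree.

\begin{proposition}\label{prop:gap}
There is an instance with $\Delta^+=2$ and $\sdim(\cH,G)=\infty$ on which a randomized learner makes at most $2$ expected mistakes against every realizable adaptive adversary, whatever the horizon.
\end{proposition}

\section{Discussion and Future Research}

\paragraph{Realizable randomized learning.}
Theorem~\ref{thm:rand} decides when a randomized learner can make $o(T)$ mistakes on realizable sequences. It does not determine the optimal number, which can be far below $\sqrt{LT}$. That part of the question of \citet{ayz} remains open.

\paragraph{Unbounded in-degree.}
When $\cH$ and $\Delta^-$ are both infinite and $d$ is finite, Remark~\ref{rem:restart} still shows that $\cM_k/k$ converges. The limit lies between $\rho$ and $d+1$. We do not have a one-round description of it in this case.

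\appendix

\section{Supplementary Materials for Section~\ref{sec:prelim}}\label{app:bet}

We prove Lemma~\ref{lem:bet}. Let $m=\lceil B^2T/\ell\rceil$. For bounded $S:\cF\to\mathbb R$, define
\[
\Phi_0(S)=\sup_{f\in\cF}S(f),\qquad
\Phi_{n+1}(S)=\sup_{b^1,\dots,b^m}\frac1m\sum_{i=1}^m\Phi_n\Big(S+\ln\frac{b^i}{\bar b}\Big),
\]
where the supremum is over all $m$-tuples of bets and $\bar b=\frac1m\sum_ib^i$. By induction, $\sup S\le\Phi_n(S)\le\sup S+n\ln m$. Also by induction, $\Phi_n$ is convex and monotone, and $\Phi_n(S+c)=\Phi_n(S)+c$ for constants $c$.

\paragraph{The initial value.}
Suppose that $S$ takes the constant value $s_V$ on each part $V$ of a finite partition of $\cF$. We claim that
\[
\Phi_n(S)\le\ln\sum_Ve^{s_V}\binom{mn}{\le\ldim(V)}.
\]
This is clear for $n=0$. Given $b^1,\dots,b^m$, split each $V$ into nonempty parts $V'$ by the values at the $m$ points of these bets. Each $b^i$ is constant on each $V'$, and $\frac1m\sum_ib^i/\bar b=1$. The inductive hypothesis and concavity of the logarithm give
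\[
\frac1m\sum_i\Phi_n\Big(S+\ln\frac{b^i}{\bar b}\Big)\le\ln\sum_Ve^{s_V}\sum_{V'\subseteq V}\binom{mn}{\le\ldim(V')}.
\]
By applying \eqref{eq:pascal} at each of the $m$ points, the inner sum is at most $\binom{m(n+1)}{\le\ldim(V)}$. This proves the claim. Hence $\Phi_T(0)\le\ell\ln(emT/\ell)$, and $m\le2B^2T/\ell$ yields
\begin{equation}\label{eq:init}
\Phi_T(0)+\ell+1\le\Lambda.
\end{equation}

\paragraph{One step.}
Let $b$ be a finitely supported random bet with $b(f)\le B^2$ and $\E b(f)\le1$ for all $f\in\cF$. Take independent copies $b^1,\dots,b^m$. For each $f$, Jensen's inequality gives $\E[\ln\bar b(f)\mid b^1]\le\ln(1+B^2/m)\le\ell/T$. By symmetry and convexity,
\[
\Phi_{n+1}(S)\ge\E\,\Phi_n(S+\ln b^1-\ln\bar b)\ge\E\,\Phi_n\big(S+\ln b^1-\E[\ln\bar b\mid b^1]\big).
\]
Monotonicity now gives
\begin{equation}\label{eq:step}
\E\,\Phi_n(S+\ln b)\le\Phi_{n+1}(S)+\ell/T.
\end{equation}

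\paragraph{Proof of (ii).}
Apply \eqref{eq:step} conditionally in round $t$, with $n=T-t$ and $S=\sum_{s<t}\ln b_s$. Summing over $t$ bounds the expected supremum by $\Phi_T(0)+\ell\le\Lambda$.

\paragraph{Compactness.}
Let $C$ be the closure of the set of mixtures in $\ell^\infty(U)$. We show that $C$ is weakly compact, by an argument familiar from model theory \citep{benyaacov}. By \citet{groth}, a bounded set $\cF\subseteq\ell^\infty(U)$ is relatively weakly compact if
\[
\lim_i\lim_jf_i(u_j)=\lim_j\lim_if_i(u_j)
\]
for all sequences $f_i\in\cF$ and $u_j\in U$ for which both sides exist. Suppose that this fails for our binary class. Choosing indices of the two sequences alternately, we find subsequences on which $f_i(u_j)$ takes one value for $i\le j$ and the other for $i>j$. Binary search then gives $\ldim(\cF)=\infty$, a contradiction. Finally, in a Banach space the closed convex hull of a weakly compact set is weakly compact \citep[Theorem~V.6.4]{ds}.

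\paragraph{Proof of (i).}
Fix $S$ and $n$. For $p\in C$ and a $B$-bounded bet $b$, let
\[
\psi(p,b)=\Phi_n(S+\ln b)-\ln b(p).
\]
This is convex and weakly continuous in $p$. Given a finitely supported distribution $\mu$ on $B$-bounded bets, let $p$ maximize $\E_\mu\ln b(p)$ over $C$. Differentiating from $p$ toward $f\in\cF$ shows that $\E_\mu[b(f)/b(p)]\le1$. Thus \eqref{eq:step} applies to the random bet $b/b(p)$, and $\E_\mu\psi(p,b)\le\Phi_{n+1}(S)+\ell/T$.

The minimax theorem of \citet{fan} exchanges $\min_p$ and $\sup_\mu$ whenever the payoff is continuous and convex in $p$ on a compact convex set, and concave in $\mu$ on a convex set. So one $p\in C$ satisfies $\psi(p,b)\le\Phi_{n+1}(S)+\ell/T$ for all $B$-bounded $b$. Each function $\ln b(\cdot)$ is $B^2$-Lipschitz in the supremum norm. Hence some mixture satisfies the same inequalities with an additional $1/T$.

Let $p_t$ be such a mixture for $n=T-t$ and $S=\sum_{s<t}\ln b_s$. Summing over $t$ and using \eqref{eq:init} proves (i). \qed

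\section{Supplementary Materials for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of the identity in Theorem~\ref{thm:main}}

The following lemma is the argument of \citet{ayz}, with budgets in place of version spaces.

\begin{lemma}\label{lem:progress}
If $0\le\dim(\kappa)<\infty$ and $o$ refutes $h_\kappa$, then $\dim(\kappa^o)<\dim(\kappa)$.
\end{lemma}
\begin{proof}
For $o=(v,-1)$ this is the definition of $h_\kappa$. Let $o=(x,+1)$. Then $h_\kappa$ is negative on $N^+[x]$, so no other member of $\cO(x)$ lowers the dimension. If $o$ does not lower it either, each $o'\in\cO(x)$ has a $\kappa^{o'}$-shattered tree of depth $\dim(\kappa)$. Joining these trees under a root labeled $x$ gives a $\kappa$-shattered tree of depth $\dim(\kappa)+1$, a contradiction.
\end{proof}

\paragraph{Upper bound.}
Assume that $\sdim_k$ is finite. Start with $\kappa\equiv k$, deploy $h_\kappa$, and replace $\kappa$ by $\kappa^o$ after each mistake observed as $o$. By (F1), the best hypothesis keeps a nonnegative budget, so $\dim(\kappa)\ge0$ throughout. By Lemma~\ref{lem:progress}, there are at most $\sdim_k$ mistakes.

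\paragraph{Lower bound.}
Fix a deterministic learner and a $k$-shattered tree. Starting at the root, repeatedly follow an edge that refutes the learner's classifier, and give the learner that observation. Choose $h$ violating at most $k$ edges of the resulting path. By (F2), the observations are produced by a sequence of agents on which $h$ errs at most $k$ times. The learner errs in every round of this sequence.

Finally, $\sdim_k\ge\sdim_0$ gives the statement about $d=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

\paragraph{Part (a).}
The upper bound is the restart argument of Remark~\ref{rem:restart} with $j=0$. For the lower bound, let $0<r<\rho$. Choose $x$ and $p$ such that each $o\in\cO(x)$ is violated with probability at most $1/r$. Consider the tree of depth $\lceil r(k+1)\rceil-1$ with every internal node labeled $x$. On each path, the expected number of edges violated by $h\sim p$ is less than $k+1$. So the tree is $k$-shattered, and $\cM_k+1\ge r(k+1)$. Let $r\to\rho$.

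\paragraph{Part (b).}
Consider a mistake of Algorithm~\ref{alg:vote}. We claim that the refuted copies weigh at least $W/(\Delta^++2)$. For a false positive, this is the voting rule. For a false negative at $x$, each of the at most $\Delta^++1$ vertices of $N^+[x]$ is labeled positive by weight less than $W/(\Delta^++2)$. The copies that label none of them positive are refuted, which proves the claim. Refuted copies lose at least half their weight. After $M$ mistakes, therefore, $W\le\exp(-M/(2(\Delta^++2)))$.

Let $h^\star$ err at most $k$ times, and follow one line of descent from the initial copy. When the current copy is split by $o$, follow $\kappa$ if $h^\star$ violates $o$, and follow $\kappa^o$ otherwise. The budget of $h^\star$ stays $0$, so this copy is never discarded. The first case occurs at most $k$ times by (F1), and the second at most $d$ times by Lemma~\ref{lem:progress}. Thus $W\ge4^{-(k+d)}$, and $M\le(2\ln4)(\Delta^++2)(k+d)$. \qed

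\subsection{Proof of Theorem~\ref{thm:main}(c)}

Let $\cV=\{\viol_h:h\in\cH\}$, a class on $\cX\times\{\pm1\}$, and put $\ell_0=\max\{1,\ldim(\cV)\}$. Clearly $\ldim(\cV)\le\log_2|\cH|$. Each value $\viol_h(o)$ is determined by at most $\Delta^-+1$ values of $\tih$. So if $\ldim(\cV)\ge n$, the consequence of \eqref{eq:pascal} gives $2^n\le\binom{(\Delta^-+1)n}{\le L}$, which forces $n=O(L\log(\Delta^-+2))$. Hence $\ell_0=O(\ell)$.

Take a $k$-shattered tree of depth $D$. We may assume $D\ge\ell_0$. Fix $r>\rho$ and put $\delta=\eps/4$. Walk down the tree while running the rule of Lemma~\ref{lem:bet}(i) for $\cV$, with horizon $D$ and $B=2$. At the node $x_t$, the definition of $\rho$ provides an edge $o_t\in\cO(x_t)$ with $p_t(o_t)\ge1/r$. Follow it, and give the rule the bet $b_t(f)=1-\delta f(o_t)$.

Some hypothesis violates at most $k$ of these edges, so
\[
k\ln(1-\delta)\le-\delta D/r+4\ell_0\ln(2eD/\ell_0).
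\]
Let $r\to\rho$ and use $-\ln(1-\delta)\le\delta+\delta^2$. This gives
\[
D\le(1+\delta)\rho k+\frac{4\rho\ell_0}{\delta}\ln\frac{2eD}{\ell_0}.
\]
For every $a>0$ we have $\ln(2eD/\ell_0)\le aD/\ell_0+\ln(2/a)$. With $a=\delta^2/(4\rho)$ we obtain
\[
(1-\delta)D\le(1+\delta)\rho k+\frac{4\rho\ell_0}{\delta}\ln\frac{8\rho}{\delta^2}.
\]
Since $(1+\delta)/(1-\delta)\le1+\eps$, the bound follows. Together with (a), it gives the limit. \qed

\section{Supplementary Materials for Section~\ref{sec:lower}}

For words, $u\preceq w$ means that $u$ is a prefix of $w$. Two words are \emph{comparable} if one is a prefix of the other. Both constructions build their codes one symbol at a time with the next lemma.

\begin{lemma}[Balancing]\label{lem:balance}
Consider finitely many messages $\mu$, each with a weight $W_\mu>0$ and a distribution $\lambda_\mu$ on a finite alphabet $\Sigma$. There are symbols $c(\mu)$ in the support of $\lambda_\mu$ such that, for every $a\in\Sigma$, the updated weights
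\[
W^a_\mu=W_\mu\,\big(1-\lambda_\mu(a)/2\big)\,(3/2)^{\ind{c(\mu)=a}}
\]
satisfy $\sum_\mu\ln(1+W_\mu^a)\le\sum_\mu\ln(1+W_\mu)+1/2$.
\end{lemma}
\begin{proof}
We use the rounding theorem of \citet{lst}. If jobs of size at most $1$ are assigned fractionally to machines, each job can be given entirely to a machine holding part of it so that no load grows by more than $1$. Apply this with sizes $\sigma_\mu=W_\mu/(1+W_\mu)$ and fractional assignments $\lambda_\mu$. We obtain $\sum_{\mu:c(\mu)=a}\sigma_\mu\le1+\sum_\mu\sigma_\mu\lambda_\mu(a)$ for every $a$.

The first factor of the update multiplies $1+W_\mu$ by $1-\sigma_\mu\lambda_\mu(a)/2$. The second, when present, multiplies the result by at most $1+\sigma_\mu/2$. Take logarithms, use $\ln(1+x)\le x$, and sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

The upper bound follows from Theorem~\ref{thm:main}(a) and (b), because $(k+1)(d+1)-1\le3kd$ and $\Delta+2\le3\Delta$. We turn to the lower bound.

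\paragraph{A family of instances.}
Let $K\ge2$ and let $Z$ be a nonempty set of words over $[K]$. For each $z\in Z$, let $B_z$ be a set of nonempty prefixes of $z$. The graph has a vertex $\top$, vertices $g_w,x_w$ for every word $w$, a vertex $v_u$ for every nonempty word $u$, and a vertex $n_{z,u}$ for every $z\in Z$ and $u\in B_z$. Its edges are
\[
g_w\to x_w,\qquad x_w\to v_{wa}\ \ (a\in[K]),\qquad v_u\to\top,\qquad n_{z,u}\to v_u .
\]
Thus $\Delta^+=K$. The class is $\{h_z:z\in Z\}$. The hypothesis $h_z$ is negative on all $g_w$ and $x_w$, negative on $v_u$ and $n_{z,u}$ for $u\in B_z$, and positive elsewhere. At most one child of any word lies in $B_z$. Hence $h_z$ rejects exactly the vertices $g_w$ and its own vertices $n_{z,u}$.

\begin{lemma}\label{lem:family}
If $[K]^D\subseteq Z$ and each $z\in[K]^D$ has at most $k$ nonempty prefixes outside $B_z$, then $\sdim_k\ge D$.
\end{lemma}
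\begin{proof}
Build a tree of depth $D$, starting from the empty word. At a node labeled $x_w$, the edge $(v_{wa},-1)$ leads to $x_{wa}$, and both edges $(x_w,\pm1)$ lead to copies of $x_{w1}$. No hypothesis violates $(x_w,\pm1)$, since all accept $x_w$ and reject $g_w$. On a path ending at the word $z$, the hypothesis $h_z$ violates $(v_u,-1)$ only if $u\notin B_z$.
\end{proof}

For a map $\phi$ from words to $[K]$, let $h^\phi$ be positive exactly on $\top$, all $n_{z,u}$, and all $v_{w\phi(w)}$. It rejects exactly the vertices $g_w$. On a sequence realized by $h_z$, it therefore errs only on agents $(n_{z,u},-1)$. Such a mistake is observed in one of two ways.
\begin{itemize}
\item At $n_{z,u}$. This identifies $z$, and the learner then deploys $h_z$ forever.
\item At $v_u$. This is possible only if $u=w\phi(w)$ for some $w$.
\end{itemize}

These instances have $\rho\le2$, because each $\cO(x)$ contains one or two observations of which every hypothesis violates at least one. They are $(g_w,+1)$ for $g_w$; $(v_{w1},-1)$ and $(v_{w2},-1)$ for $x_w$; $(\top,-1)$ for $v_u$ and $\top$; and $(n_{z,u},\pm1)$ for $n_{z,u}$.

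\paragraph{The code.}
Fix $m\ge1$, and let $D=Km$ and $Z=[K]^D$. The messages are the positions $s\in[D]$, each of weight $1$ at the empty word. At each word $w$ of length less than $D$, apply Lemma~\ref{lem:balance} with uniform distributions. This defines symbols $c_w(s)$ and the weights at each child $wa$. On longer words, define $c_w$ arbitrarily.

Call $s$ \emph{heavy} for $z\in Z$ if $z_t=c_{z_{<t}}(s)$ for at least $5m$ positions $t$, and \emph{light} otherwise. Since $(1-\frac1{2K})^K\ge\frac12$, a heavy message has weight at least $2^{-m}(3/2)^{5m}>e^{1.3m}$ at $z$. On the other hand,
\[
\sum_s\ln(1+W_s(z))\le D\ln2+D/2<1.2Km.
\]
So fewer than $K$ positions are heavy. Let $B_z=\{z_{\le s}:s\text{ is light for }z\}$. Lemma~\ref{lem:family} gives $\cM_K\ge Km$.

\paragraph{The realizable learner.}
We show that $\sdim\le5m+1$. Let $h_z$ be the target. The learner deploys classifiers $h^\phi$ until it identifies $z$, and at most one mistake is spent on that identification. We count the mistakes observed at vertices $v_u$.

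Start with any $\phi$. If the first mistake is observed at $v_u$, then $s=|u|$ is light for $z$. Keep $s$ fixed, and let $u\preceq z$ always denote the word of the latest mistake. For each proper prefix $w$ of $u$, choose $\phi(w)$ with $w\phi(w)\not\preceq u$. For all other words, let $\phi(w)=c_w(s)$.

A further mistake at $v_{w\phi(w)}$ has $w\phi(w)\preceq z$. Then $w$ is not a proper prefix of $u$, so $|w|\ge|u|$ and $z_{|w|+1}=c_w(s)$. Each such mistake thus gives a new position where $z$ agrees with codeword $s$. As $s$ is light, there are at most $5m-1$ of them. The total is at most $5m+1$.

\paragraph{Choice of parameters.}
Let $K=\min\{k,d,\Delta\}$. Suppose first that $d>6k$. If $K\ge2$, use the instance above with $m=\lfloor(d-1)/5\rfloor\ge d/10$. Then $\cM_k\ge Kd/10\ge K(k+d)/12$. If $K=1$, use all labelings of $d$ isolated vertices, for which $\cM_k\ge d$.

If $d\le6k$, we use a star, following \citet{aby}. The edges are $g\to x$ and $x\to v_i$ for $i\in[K]$, and the $i$-th hypothesis is positive only at $v_i$. Trying the hypotheses in turn shows that $\sdim\le K-1$. Each member of $\cO(x)$ is violated by at most one hypothesis, so $\rho\ge K$. Theorem~\ref{thm:main}(a) gives $\cM_k\ge Kk\ge K(k+d)/7$. \qed

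\subsection{Proof of Theorem~\ref{thm:indeg}}\label{app:indeg}

\paragraph{The graph.}
Let $D=K^2\theta$ and $\Sigma=\{0,1,\dots,K\}$. For each $w\in\Sigma^{<D}$ there is a separate component with edges $g_w\to x_w$ and $x_w\to v_{wa}$ for $a\in\Sigma$. The degrees are as stated. We identify a map $\phi:\Sigma^{<D}\to\Sigma$ with the classifier that is positive exactly on the vertices $v_{w\phi(w)}$.

\paragraph{The code.}
Let $n_a(w)$ count the occurrences of $a$ in $w$. For nonempty $J\subseteq[K]$, put $Q_J(w)=\sum_{a\in J}2^{-n_a(w)}$. The messages are the pairs $\mu=(J,s)$ with $s\in[D]$, each of weight $2^{-K}$ at the empty word. A message is \emph{active} at $w$ if $|w|\ge s$ and $W_\mu(w)<2^\theta$.

At each $w\in\Sigma^{<D}$, apply Lemma~\ref{lem:balance} to the active messages, with $\lambda_\mu(a)=2^{-n_a(w)}/Q_J(w)$ for $a\in J$ and $\lambda_\mu(a)=0$ otherwise. This defines $c_w(\mu)\in J$ and the weights at the children of $w$. Inactive messages keep their weights and receive $c_w(\mu)=\min J$. Note that
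\begin{equation}\label{eq:ratio}
1-\lambda_\mu(a)/2=Q_J(wa)/Q_J(w)\qquad\text{for all }a\in\Sigma.
\end{equation}
Call $s$ \emph{heavy} for $z\in\Sigma^D$ if $W_{(J,s)}(z)\ge2^\theta$ for some $J$, and \emph{light} otherwise. The sum $\sum_\mu\ln(1+W_\mu)$ is at most $D$ at the empty word, hence at most $3D/2$ at $z$. So at most $3D/\theta$ positions are heavy. By averaging over $[K]$, there is a symbol $i_z\in[K]$ with
\begin{equation}\label{eq:choice}
n_{i_z}(z)+\theta\cdot|\{s\text{ heavy for }z: z_s=i_z\}|\le4K\theta.
\end{equation}

\paragraph{The class.}
Let $\cH=\{\phi_z:z\in\Sigma^D\}$, where
\[
\phi_z(w)=\begin{cases}0&\text{if }wi_z\preceq z\text{ and }|w|+1\text{ is light for }z,\\ i_z&\text{otherwise.}\end{cases}
\]
Consider the tree of depth $D$, starting from the empty word, in which $(v_{wa},-1)$ leads from $x_w$ to $x_{wa}$ and both edges $(x_w,\pm1)$ lead to copies of $x_{w0}$. No hypothesis violates $(x_w,\pm1)$. On a path ending at $z$, the hypothesis $\phi_z$ violates edge $s$ only if $\phi_z(z_{<s})=z_s$. This means that $z_s=i_z$ and $s$ is heavy. By \eqref{eq:choice}, the tree is $4K$-shattered.

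\paragraph{The realizable learner.}
It remains to learn a target $\phi_z$ with at most $49K\theta$ mistakes. The learner deploys maps $\phi$. A mistake in component $w$, which we call a mistake at $w$, shows that $\phi(w)\ne\phi_z(w)$. Consequently,
\begin{equation}\label{eq:key}
\text{a mistake at $w$ with $\phi(w)=i_z$ implies that $wi_z\preceq z$ and $|w|+1$ is light.}
\end{equation}
The learner maintains a set $J\ni i_z$ and a word $\pi\preceq z$, initially $[K]$ and the empty word. While $|J|\ge2$, it works in phases.

A phase maintains a word $u$ and a symbol $a\in J$ such that \emph{$u\preceq z$ if $i_z=a$}. It starts with $u=\pi$ and any $a\in J$. It follows a schedule of steps, each prescribing $\phi(w)$ for all $w\succeq u$.
\begin{enumerate}
\item In the first step, $\phi(w)=j$, where $j=\min J$. Let $s$ be the length of $u$ after this step.
\item In each of the next $6\theta$ steps, $\phi(w)=c_w(J,s)$. Let $\pi'$ be the value of $u$ after these steps.
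\item There is one last step for each $i\in J$, in which $\phi(w)=i$.
\end{enumerate}
A mistake at $w\succeq u$ ends the step and sets $(u,a)\gets(w\phi(w),\phi(w))$. This preserves the invariant by \eqref{eq:key}.

\paragraph{Interrupted phases.}
For $w\not\succeq u$, the learner chooses $\phi(w)$ as follows. A mistake at such a word abandons the schedule.

\emph{Case 1: $wa\not\preceq u$.} Let $\phi(w)=a$. Here $wa$ and $u$ are incomparable. After a mistake at $w$, the assumption $i_z=a$ would make both of them prefixes of $z$. So the learner deletes $a$ from $J$ and ends the phase.

\emph{Case 2: $wa\preceq u$.} Let $\phi(w)$ be any $a'\in J\setminus\{a\}$. After a mistake at $w$, the learner knows, for each $i\in\{a,a'\}$, that $i_z=i$ implies $wi\preceq z$. For every $w'\ne w$, some $i\in\{a,a'\}$ makes $w'i$ and $wi$ incomparable. This is clear if $|w'|=|w|$. Otherwise, comparability for both symbols would make the longer of $w,w'$ extend the shorter by both $a$ and $a'$.

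The learner now plays such a symbol $i$ at each $w'\ne w$. At $w$ it plays a symbol that has not yet failed there. It makes at most $K$ mistakes at $w$, including the first. Its first mistake elsewhere shows, by \eqref{eq:key}, that the symbol played is not $i_z$. It deletes that symbol from $J$ and ends the phase.

\paragraph{Completed phases.}
If the schedule finishes, one of its last steps used $i_z$. Hence $\pi'\preceq z$ by \eqref{eq:key}. Let $\mu=(J,s)$, and recall that a weight never changes once it reaches $2^\theta$.

If $W_\mu(\pi')\ge2^\theta$, then $s$ is heavy for $z$. Applying \eqref{eq:key} to the first step gives $i_z\ne j$, and the learner deletes $j$.

Otherwise $\mu$ was active at every proper prefix of $\pi'$ of length at least $s$. At $6\theta$ or more of them, $\pi'$ continues with the symbol $c_w(\mu)$. By \eqref{eq:ratio},
\[
2^\theta>W_\mu(\pi')\ge2^{-K}(3/2)^{6\theta}\,\frac{Q_J(\pi')}{Q_J(z_{\le s})}\ge2^{2\theta}\,\frac{Q_J(\pi')}{Q_J(\pi)}.
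\]
The last step uses $(3/2)^6\ge8$, $K\le\theta$ and $\pi\preceq z_{\le s}$. The learner sets $\pi\gets\pi'$, which divides $Q_J(\pi)$ by at least $2^\theta$.

\paragraph{Counting mistakes.}
The quantity $Q_J(\pi)$ starts at $K$ and never increases. By \eqref{eq:choice}, it stays at least $2^{-4K\theta}$. Since $\log_2K<\theta$, at most $4K$ phases advance $\pi$. At most $K-1$ phases delete a symbol, and at most one is unfinished. Each phase has at most $(1+6\theta+K)+(K+1)\le9\theta$ mistakes, so the phases cost at most $45K\theta$ in total.

Once $J=\{i_z\}$, the learner plays $i_z$ everywhere, and switches to $0$ at each word where it then errs. This costs at most $n_{i_z}(z)\le4K\theta$ further mistakes. \qed

\section{Supplementary Materials for Section~\ref{sec:rand}}\label{app:rand}

\subsection{Proof of Theorem~\ref{thm:rand}}

\paragraph{Lower bounds.}
As noted after Theorem~\ref{thm:main}, a strategic learner yields a classical learner for the effective classifiers with the same mistakes. For $T\ge L$, every classical learner has worst-case expected regret $\Omega(\sqrt{LT})$ \citep{bps}. If $L\ge T$, a uniformly random path in a Littlestone tree of depth $T$ is realizable and forces $T/2$ expected mistakes.

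\paragraph{Upper bound.}
Let $\Lambda=4L\ln(3eT/L)$ and $\eta=\sqrt{\Lambda/(6T)}$. If $\eta>1/4$, the claimed bound exceeds $T$, so assume otherwise and run Algorithm~\ref{alg:rand}. Fix the adversary's own randomness. The probability space is then finite, and $(x_t,y_t)$ is determined by the first $t-1$ rounds.

For the analysis, define $q_t$ and $c_t$ in every round by the formulas in the algorithm. Then $q_t$ is the conditional probability of rejection, and
\[
p_t(x_t)\le q_t\le p_t(x_t)+4\eta,\qquad c_t\ge\eta y_t,\qquad |c_t|\le2\eta\le q_t/2.
\]
The bet $b_t$ takes values in $[2/3,2]$. On $\cF$, define a second bet $b'_t(f)=e^{-\eta y_tf(x_t)}/b_t(f)$. Both bets are $3$-bounded. If $f(x_t)=0$, then $b_t'(f)=1$. If $f(x_t)=1$, then
\[
\E_{t-1}b'_t(f)=e^{-\eta y_t}\Big(1-q_t+q_t\cdot\frac{q_t+c_t}{q_t}\Big)=1.
\]
Apply Lemma~\ref{lem:bet}(ii) to the $b'_t$ and Lemma~\ref{lem:bet}(i) to the $b_t$. Adding the two bounds gives
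\[
\E\sup_{f\in\cF}\Big(-\eta\sum_ty_tf(x_t)\Big)\le2\Lambda+\E\sum_t\ln b_t(p_t).
\]
Since $\ln(1+x)\le x$,
\[
\E_{t-1}\ln b_t(p_t)\le-\frac{q_tc_tp_t(x_t)}{q_t+c_t}
=-c_tp_t(x_t)+\frac{c_t^2p_t(x_t)}{q_t+c_t}\le-\eta y_tp_t(x_t)+8\eta^2.
\]
The loss of $h$ in round $t$ is $\ind{y_t=-1}+y_tf_h(x_t)$. The learner's conditional expected loss is $\ind{y_t=-1}+y_tq_t$. The expected regret is therefore at most
\[
\E\sum_ty_t\big(q_t-p_t(x_t)\big)+8\eta T+\frac{2\Lambda}{\eta}\le12\eta T+\frac{2\Lambda}\eta\le10\sqrt{\Lambda T}.
\]
This is the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Use the family in Appendix~\ref{app:tight} with $K=2$. Let $Z$ consist of all nonempty words, and let $B_z$ consist of all nonempty prefixes of $z$. Lemma~\ref{lem:family} applies with $k=0$ for every $D$, so $\sdim(\cH,G)=\infty$.

In each round, the learner draws a fresh uniform $a\in\{1,2\}$ and deploys $h^\phi$ with $\phi\equiv a$. Once it observes some $(n_{z,u},-1)$, it deploys $h_z$ forever. Only $h_z$ is consistent with this observation, so no further mistake occurs.

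Before then, mistakes occur only on agents of the form $(n_{z,u},-1)$. The agent is chosen before $a$ is drawn. With probability $1/2$ the vertex $v_u$ is labeled negative, and the agent must then be observed at $n_{z,u}$. The number of mistakes is thus dominated by a geometric random variable of mean $2$. \qed

\end{document}
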